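# Composition by Fourier duality: pairwise Markov properties for infinitely divisible and related distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The pairwise Markov properties of a regression graph are equivalent to its global Markov property when the distribution satisfies intersection and composition. A positive density gives intersection, but few families are known to satisfy composition. We describe a class of distributions, for discrete and continuous variables, in which composition follows from a positive Fourier transform. In this class, a conditional independence at one central value holds at all values, and the Fourier transform replaces each conditioning set by its complement. The class contains all symmetric infinitely divisible distributions with bounded density, all linear systems with independent Student, Laplace, logistic or symmetric stable errors, and all binary distributions with nonnegative log-linear interactions. For the infinitely divisible distributions, we determine all conditional independences and prove that they are those of a regular Gaussian distribution, so that singleton transitivity holds too. With non-Gaussian errors of this type, linear regressions with positive coefficients are always faithful to their regression graph.

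## 1 Introduction

A missing edge of a regression graph can be read as an independence given the past, the anteriors, the parents of both nodes or the parents of one node. Sadeghi and Wermuth (2016) proved that these four readings agree, and give the global Markov property, for distributions that are compositional graphoids. To trace pathways of dependence, one needs singleton transitivity as well; see Wermuth (2012). Sadeghi and Wermuth end by asking how one can tell that a distribution has these properties, and when it has no independences beyond those of its graph.

For intersection, a positive density suffices; see Lauritzen (1996). For composition, no such condition on the support can suffice; see the survey by Boege (2025). Composition is known for Gaussian distributions, for totally positive distributions, see Fallat et al. (2017), and for some special families listed by Amini, Aragam and Zhou (2022). These results do not cover, for instance, linear regressions with Student errors.

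Infinitely divisible distributions are natural candidates, since for them pairwise marginal independence implies mutual independence; see Pierre (1971), Sato (1999). But their conditional distributions need not be infinitely divisible, and their densities are rarely explicit. Adler, Cambanis and Samorodnitsky (1990) gave necessary conditions for a symmetric stable process to be Markov. Engelke, Ivanovs and Thøstesen (2024) characterized conditional independence of whole sample paths of a Lévy process, which is a different relation from conditional independence at a fixed time. For max-stable distributions, see Papastathopoulos and Strokorb (2016).

Here, we obtain composition from intersection. The two properties are exchanged when each conditioning set is replaced by its complement, and for Gaussian distributions this amounts to inverting the covariance matrix; see Lněnička and Matúš (2007). Theorem 1 shows that the Fourier transform does the same in a much larger class. Theorem 2 gives the full independence structure of every symmetric infinitely divisible distribution with bounded density, and Theorem 3 applies it to faithfulness. None of these results excludes an exceptional set of parameter values.

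The device behind our class, passing to the sum and the difference of two copies, is due to Ginibre (1970); for binary variables, see also Kelly and Sherman (1968). Inequality (1) below was proved for Gaussian sums over lattices by Regev and Stephens-Davidowitz (2017), and for heat kernels on finite abelian groups by Price (2017). Mao, Kschischang and Frey (2004) used the Fourier transform to relate factorizations for marginal and for conditional independence. To our knowledge, the duality of whole independence structures and Theorems 2 and 3 are new.

Section 2 defines the class and gives its main members. Section 3 derives its independence properties, Section 4 treats infinitely divisible distributions, and Section 5 is a discussion.

## 2 Some definitions and concepts

Let $N$ be a finite node set, let $a,b,c,d$ be disjoint subsets, and let $i,j,k$ be distinct nodes outside $c$. Unions are written by juxtaposition. Every distribution satisfies symmetry, decomposition, weak union and contraction. In the numbering of Sadeghi and Wermuth (2016), the further properties are

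- $(v)$ intersection: $a\perp b\mid dc$ and $a\perp d\mid bc$ imply $a\perp bd\mid c$;
- $(vi)$ composition: $a\perp b\mid c$ and $a\perp d\mid c$ imply $a\perp bd\mid c$;
- $(vii)$ singleton transitivity: $j\perp k\mid c$ and $j\perp k\mid ic$ imply $i\perp j\mid c$ or $i\perp k\mid c$.

A distribution with $(v)$ and $(vi)$ is a compositional graphoid.

Each variable $X_n$ takes values in $\mathbb R$, in $\mathbb Z$, in the circle or in a finite cyclic group. The types may differ between nodes. The product group is $\mathcal X$, and densities refer to Lebesgue or counting measure in each coordinate. The dual group $\hat{\mathcal X}$ is a product of the same four types. With $\langle x,\xi\rangle$ denoting the value of the character $\xi$ at $x$, the Fourier transform is $\hat f(\xi)=\int f(x)\langle x,\xi\rangle\,dx$.

**Definition.** A continuous function $f:\mathcal X\to[0,\infty)$, not identically zero, is *sum–difference positive*, or *sd-positive*, if for every $t\in\mathcal X$ the kernel
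$$k_t(p,q)=f(t+p+q)\,f(p-q)$$
is symmetric and positive semidefinite. A distribution is sd-positive if it has an sd-positive density.

Symmetry of the kernels forces $f(-x)=f(x)$. Also $f(0)>0$, since otherwise all kernels would have zero diagonal and hence vanish. For real variables, it is enough to check $t=0$.

**Lemma 1.** *Let $f$ be sd-positive and put $D_f(\alpha,\beta)=f(0)\{f(\alpha+\beta)+f(\alpha-\beta)\}-2f(\alpha)f(\beta)$. Then $D_f\ge0$ and, for all $\alpha,\beta,x\in\mathcal X$,*
$$f(\alpha)^2f(\beta)^2\le f(0)^2f(\alpha+\beta)f(\alpha-\beta),\tag{1}$$
$$\{f(x+\alpha+\beta)f(x)-f(x+\alpha)f(x+\beta)\}^2\le f(0)f(2x+\alpha+\beta)\,D_f(\alpha,\beta).\tag{2}$$

*Proof.* Take $t=\alpha+\beta$, and represent $k_t$ at the points $0,-\beta,x$ as the Gram matrix of vectors $A,B,C$. Then
$$|A|^2=f(0)f(\alpha+\beta),\qquad |B|^2=f(0)f(\alpha-\beta),\qquad |C|^2=f(0)f(2x+\alpha+\beta),$$
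$$A\cdot B=f(\alpha)f(\beta),\qquad A\cdot C=f(x+\alpha+\beta)f(x),\qquad B\cdot C=f(x+\alpha)f(x+\beta).$$
Thus $D_f=|A-B|^2$. The Cauchy–Schwarz inequality gives (1) for $A,B$ and (2) for $A-B,C$. ∎

**Lemma 2.**

*(a) Products of sd-positive functions, and their compositions with continuous homomorphisms, are sd-positive.*

*(b) If $f$ is integrable and sd-positive, then so is $\hat f$.*

*(c) For such $f$ and any division $x=(y,w)$ of the coordinates, the slice $f(y,0)$ and the margin $\int f(y,w)\,dw$ are integrable and sd-positive. Up to constant factors, the Fourier transform exchanges slices and margins.*

*Proof.* Part (a) follows from the definition and the Schur product theorem.

(b) The map $(p,q)\mapsto(p-q,p+q)$ has finite kernel, and its image is the open subgroup $\{(x,x'):x'-x\in2\mathcal X\}$ of finite index. Let $t$ run through coset representatives of $2\mathcal X$, and substitute $x=p-q$, $x'=t+p+q$. With a constant $\kappa>0$,
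$$\begin{aligned}\hat f(\tau+\xi+\eta)\hat f(\xi-\eta)&=\iint f(x)f(x')\langle x,\tau\rangle\langle x+x',\xi\rangle\langle x-x',\eta\rangle\,dx\,dx'\\&=\kappa\sum_t\iint k_t(p,q)\,\chi_{t,\xi}(p)\,\overline{\chi_{t,\eta}(q)}\,dp\,dq,\end{aligned}$$
where $\chi_{t,\xi}(p)=\langle p,\tau\rangle\langle t+2p,\xi\rangle$. This kernel in $\xi,\eta$ is positive semidefinite, and it is real because $f$ is even. Its diagonal shows that $\hat f\ge0$. A continuous integrable function with nonnegative transform has an integrable transform. Hence Fourier inversion applies, and $f$ is a positive definite function.

(c) The slice is sd-positive by (a). Integrating $D_f((y,0),(0,w))\ge0$ gives
$$\int f(y,0)\,dy\int f(0,w)\,dw\le f(0)\int f .$$
Both factors on the left are positive, so both are finite.

Let $|w|$ be the Euclidean length of the real and integer coordinates of $w$. The margin $g(y)$ is the increasing limit of the continuous positive definite functions $\int f(y,w)e^{-|w|^2/n}dw$. So $g$ is positive definite and lower semicontinuous, with $g\le g(0)<\infty$. It is therefore continuous at zero, and hence everywhere. Its transform is the slice $\hat f(\cdot,0)$, so $g$ is sd-positive by (b) and inversion. The same argument for $\hat f$ shows that the transform of a slice is a margin. ∎

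The main members of the class come from the Lévy–Khintchine form
$$\psi(x)=Q(x)+\int(1-\operatorname{Re}\langle x,z\rangle)\,\nu(dz).\tag{3}$$
Here $Q$ is a nonnegative quadratic form in the real and integer coordinates, and $\nu$ is a $\sigma$-finite measure on the dual group for which the integral is finite and continuous.

**Lemma 3.** *Every function $e^{-\psi}$ with $\psi$ as in (3) is sd-positive. So is $x\mapsto E\,e^{-W|x|^2}$ on $\mathbb R^n$, for every random variable $W\ge0$.*

*Proof.* We have $Q(t+p+q)+Q(p-q)=\frac12Q(t+2p)+\frac12Q(t+2q)$, so the kernels of $e^{-Q}$ are positive semidefinite of rank one. With $\omega^2=\langle t,z\rangle$,
$$\operatorname{Re}\langle t+p+q,z\rangle+\operatorname{Re}\langle p-q,z\rangle=2\operatorname{Re}(\omega\langle p,z\rangle)\operatorname{Re}(\omega\langle q,z\rangle).$$
Integrals, exponentials and pointwise limits of positive semidefinite kernels are positive semidefinite. This proves the first claim for finite $\nu$, and then for all $\nu$.

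For the second function, with an independent copy $W'$ of $W$, the kernel $k_0$ is
$$E\big[e^{-(W+W')|p|^2}e^{-(W+W')|q|^2}\cosh\{2(W-W')\,p\cdot q\}\big].$$
It is positive semidefinite by the power series of $\cosh$. ∎

Lemma 3 may be applied to a density or, by Lemma 2, to a characteristic function. A nonnegative characteristic function is integrable exactly when the distribution has a bounded density. The following distributions are therefore sd-positive.

1. **Symmetric infinitely divisible distributions** on $\mathbb R^N$ with bounded density, such as regular Gaussian, multivariate Student and full-dimensional symmetric stable distributions. Symmetric compound Poisson distributions on $\mathbb Z^N$ or on finite groups are also included.
2. **Densities proportional to $e^{-\psi}$.** These include centred Gaussian weights on $\mathbb Z^N$, and binary distributions proportional to $\exp\{\sum_{A\subseteq N}\lambda_A\prod_{n\in A}(-1)^{x_n}\}$ with all $\lambda_A\ge0$.
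3. **Centred Gaussian scale mixtures** with bounded density, such as Laplace, logistic and contaminated normal distributions.
4. **Sequences of linear regressions** in single or joint responses, with arbitrary coefficients, when the context vector and the residual vectors are independent and sd-positive. This follows from Lemma 2(a).

## 3 Independence properties of sd-positive distributions

If $\mathcal P$ has an sd-positive density $f$, then $\hat f$ is proportional to a density on $\hat{\mathcal X}$. We call this distribution the *dual* $\hat{\mathcal P}$. The dual of $\hat{\mathcal P}$ is $\mathcal P$. A *period* of $f$ is an element $t\ne0$ with $f(x+t)=f(x)$ for all $x$.

**Theorem 1.** *Let $\mathcal P$ have an sd-positive density $f$, and let $a,b,c,m$ partition $N$, where $c$ and $m$ may be empty. The following are equivalent:*

*(A) $a\perp b\mid c$ under $\mathcal P$;*

*(B) $X_a$ and $X_b$ are independent given the single value $X_c=0$;*

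*(C) $a\perp b\mid m$ under $\hat{\mathcal P}$.*

*If $f$ has no period, then $\mathcal P$ satisfies composition. If all variables are real, then $\mathcal P$ is a compositional graphoid. Singleton transitivity holds whenever $X_i$ is binary.*

We illustrate the role of periods before giving the proof. Take three binary variables, write $s_n=(-1)^{x_n}$, and let $f$ be proportional to $\exp(\lambda s_1s_2s_3)$ with $\lambda>0$. This is the usual positive distribution without composition. Changing two levels at once is a period, and $\hat f$ vanishes at six of its eight points.

Theorem 1 says that, within the class, composition cannot fail without such a symmetry. A binary distribution of type 2 has no period exactly when the indicator vectors of the sets $A$ with $\lambda_A>0$ have full rank modulo two. It then satisfies $(v)$, $(vi)$ and $(vii)$, although it need not be totally positive.

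*Proof of Theorem 1.* By Lemma 2, all marginal densities $f_S$ are continuous and sd-positive. Put $g(x_a,x_b)=f_{abc}(x_a,x_b,0)$. Statement (B) means that $g$ is a function of $x_a$ times a function of $x_b$.

**(A) ⇒ (B):** The identity $f_{abc}f_c=f_{ac}f_{bc}$ holds almost everywhere, hence everywhere, and $f_c(0)>0$.

**(B) ⇒ (A):** Let $\alpha$ vanish outside $a$ and $\beta$ outside $b$. Since $g$ is an even product, $D_{f_{abc}}(\alpha,\beta)=0$. By (2),
$$f_{abc}(x+\alpha+\beta)f_{abc}(x)=f_{abc}(x+\alpha)f_{abc}(x+\beta)\qquad\text{for all }x .$$
Integration over $\alpha$ and $\beta$ gives $f_cf_{abc}=f_{bc}f_{ac}$.

**(B) ⇔ (C):** By Lemma 2(c), $\hat g(\xi_a,\xi_b)$ is proportional to $\int\hat f(\xi_a,\xi_b,\xi_c,0)\,d\xi_c$. This is proportional to the conditional density of $(\xi_a,\xi_b)$ given $\xi_m=0$ under $\hat{\mathcal P}$. Now $g$ is a product exactly when $\hat g$ is. The equivalence of (A) and (B), applied to $\hat{\mathcal P}$, completes this step.

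**Composition:** By (1), the set $\{\hat f>0\}$ is an open, hence closed, subgroup. If it is proper, some $t\ne0$ has $\langle t,\xi\rangle=1$ on it, and this $t$ is a period of $f$. So if $f$ has no period, $\hat{\mathcal P}$ has a positive continuous density and satisfies intersection.

Now let $a\perp b\mid c$ and $a\perp d\mid c$ under $\mathcal P$, and put $m=N\setminus abcd$. Under $\hat{\mathcal P}$, we get $a\perp b\mid dm$ and $a\perp d\mid bm$, and so $a\perp bd\mid m$. This gives $a\perp bd\mid c$ under $\mathcal P$.

**Real variables:** An integrable density on $\mathbb R^N$ has no period. By (1), $\{f>0\}$ is an open subgroup, hence all of $\mathbb R^N$. So intersection holds too.

**Singleton transitivity:** Assume the premises of $(vii)$ and condition on $X_c=0$. By continuity, both premises hold in this conditional distribution. If $X_i$ is constant there, (B) gives the conclusion. Otherwise, for bounded functions $U$ of $X_j$ and $V$ of $X_k$,
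$$0=\operatorname{cov}(U,V)=\operatorname{var}(X_i)\,\Delta U\,\Delta V,\qquad \Delta U=E(U\mid X_i=1)-E(U\mid X_i=0).$$
So either all $\Delta U$ or all $\Delta V$ vanish. Then $X_i$ is independent of $X_j$ or of $X_k$ given $X_c=0$, and (B) ⇒ (A) applies. ∎

Corollary 1 of Sadeghi and Wermuth (2016) states that each of their pairwise properties $(P1)$ to $(P4)$ is equivalent to the global Markov property for compositional graphoids. This gives the first consequence.

**Corollary 1.** *For an sd-positive distribution of real variables and any regression graph on $N$, each of $(P1)$ to $(P4)$ is equivalent to the global Markov property. The same holds for variables of any of the four types if the density is positive and has no period.*

A single number takes the place of the partial correlation. No moments are needed.

**Corollary 2.** *For an sd-positive distribution of real variables,*
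$$\operatorname{cov}\big(e^{-|X_a|^2},\,e^{-|X_b|^2}\,\big|\,X_c=0\big)\ge0,$$
*with equality if and only if $a\perp b\mid c$.*

*Proof.* The characteristic function $\varphi$ of $(X_a,X_b)$ given $X_c=0$ is sd-positive. The covariance equals $\frac12E\,D_\varphi((A,0),(0,B))$, where $A,B$ are independent centred Gaussian vectors with covariance matrices $2I$. It is thus nonnegative, and it is zero only if the continuous integrand vanishes everywhere. In that case, (2) with $x=0$ shows that $\varphi$ is a product, which is (B). The converse also follows from (B). ∎

Two examples mark the limits of Theorem 1.

*Symmetry is needed.* Let $Y_0,\dots,Y_3$ be independent Poisson variables with equal means. Put $X_n=Y_0+Y_n$ for $n=1,2,3$, and $X_4=Y_0+\dots+Y_3$. This distribution is infinitely divisible. Given $X_4=r$, the vector $(X_1,X_2,X_3)$ is a sum of $r$ independent uniform draws from $(1,1,1),(1,0,0),(0,1,0),(0,0,1)$. So $1\perp2\mid4$ and $1\perp3\mid4$, while $1\perp23\mid4$ fails at $r=1$.

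*Singleton transitivity can fail for real variables.* Let $J$ be a difference of two independent Poisson variables with equal means, and let $Z,Z'$ be standard Gaussian, all independent. Let $g$ be the density of $(J+Z,\,2\pi J+Z')$. The density proportional to
$$g(x_1,x_3)\exp\{-x_2^2+\cos(x_2-x_3)\}$$
is sd-positive and has $1\perp2\mid3$. The cosine does not depend on $J$, so $1\perp2$ as well. But $X_3$ depends on each of $X_1$ and $X_2$.

## 4 Independence structures of infinitely divisible distributions

In this section, $X$ is a real vector with bounded density and characteristic function
$$\varphi(p)=\exp\{-\tfrac12p^T\Gamma p-\psi_\nu(p)\},\qquad \psi_\nu(p)=\int(1-\cos z\cdot p)\,\nu(dz).$$
Every symmetric infinitely divisible distribution has this form. Let $Z$ be the support of the Lévy measure $\nu$ without the origin, and define the affine space of symmetric matrices
$$\mathcal L=\Gamma+\operatorname{span}\{zz^T:z\in Z\}.$$
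For every $\delta>0$, it contains
$$\Sigma_\delta=\Gamma+\int_{|z|<\delta}zz^T\nu(dz).$$
This matrix is positive definite. Otherwise $\varphi$ would stay bounded away from zero along a line, contrary to the Riemann–Lebesgue lemma. The unit vectors are denoted by $e_n$.

**Theorem 2.** *For disjoint $a,b,c$ and $S=abc$, the following are equivalent:*

*(A) $a\perp b\mid c$ for $X$;*

*(D) there is a matrix $\Pi=\Pi^2$ on $\mathbb R^S$, with $\Pi e_i=e_i$ for $i\in a$ and $\Pi e_j=0$ for $j\in b$, such that $\Pi X_S$ and $(I-\Pi)X_S$ are independent;*

*(E) $a\perp b\mid c$ in every regular Gaussian distribution with covariance matrix in $\mathcal L$.*

*For almost every positive definite $\Sigma\in\mathcal L$, the vector $X$ has exactly the conditional independences of a Gaussian vector with covariance matrix $\Sigma$, and its dual has exactly those for $\Sigma^{-1}$. In particular, both distributions satisfy $(v)$, $(vi)$ and $(vii)$.*

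The covariance matrix of $X$, when it exists, need not be such a $\Sigma$. Consider
$$X_3=\varepsilon_3,\qquad X_2=X_3+\varepsilon_2,\qquad X_1=X_2+X_3+\varepsilon_1,$$
with independent errors of variances $w_1,w_2,w_3$. The concentration of the pair $2,3$ is $1/w_1-1/w_2$, which vanishes for identically distributed errors. For Gaussian errors, $\mathcal L$ is a single matrix and $2\perp3\mid1$ holds. For Student errors, the $w_n$ vary freely in $\mathcal L$ and the independence fails.

*Proof of Theorem 2.* The margin $X_S$ satisfies the same assumptions as $X$, and its affine space consists of the $S\times S$ blocks of $\mathcal L$. Statement (E) says that certain cofactors of these blocks vanish on a nonempty open subset of $\mathcal L$, and hence on all of $\mathcal L$. We may therefore take $S=N$.

The spaces $\operatorname{span}\{zz^T:z\in Z,\ |z|<\delta\}$ are nested and of finite dimension. Fix $\delta$ so small that they equal one space $\mathcal Q$ for this and all smaller values. Put $K=(2\Sigma_\delta)^{-1}$. A *chain* is a sequence
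$$z_0=e_i,\ z_1,\dots,z_k,\ z_{k+1}=e_j,\qquad i\in a,\quad j\in b,\quad k\ge0,\quad z_1,\dots,z_k\in Z,$$
with all $\rho_l=z_l^TKz_{l+1}$ nonzero. In a shortest chain, terms that are not consecutive are orthogonal with respect to $K$. We show that each of (A), (D), (E) is equivalent to the absence of chains.

**No chain ⇒ (D):** Let $V_a$ be spanned by the $e_i$, $i\in a$, and by all points of $Z$ that can be reached from them through successive non-orthogonal points of $Z$. Its $K$-orthogonal complement $V_b$ contains the $e_j$, $j\in b$, and the rest of $Z$. Let $\Pi$ project onto $V_a$ along $V_b$. Orthogonality gives $\Pi\Sigma_\delta(I-\Pi)^T=0$, and $\Pi zz^T(I-\Pi)^T=0$ for all $z\in Z$. Hence
$$Z\subseteq V_a\cup V_b,\qquad \Pi\Sigma(I-\Pi)^T=0\quad\text{for all }\Sigma\in\mathcal L.\tag{4}$$
As $\Gamma\in\mathcal L$, we get $\varphi(p)=\varphi(\Pi^Tp)\,\varphi((I-\Pi)^Tp)$, which is (D).

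**(D) ⇒ (A):** The density is a function of $\Pi x$ times a function of $(I-\Pi)x$. The first factor is free of $x_b$ and the second is free of $x_a$.

**No chain ⇒ (E):** By (4), the same factorization holds for each regular Gaussian distribution with covariance matrix in $\mathcal L$.

**(E) ⇒ no chain:** Take a shortest chain, and differentiate
$$e_i^T\Big(2\Sigma_\delta+\sum_{l=1}^kt_lz_lz_l^T\Big)^{-1}e_j$$
once in each $t_l$ at zero. The result is a sum over the orderings of $z_1,\dots,z_k$. Only the given ordering contributes, and its term is $(-1)^k\rho_0\cdots\rho_k\ne0$. This contradicts (E).

**(A) ⇒ no chain:** Suppose that a shortest chain joins $e_i$ and $e_j$. By weak union, $i\perp j\mid N\setminus\{i,j\}$. Let $s(p)$ be $p_ip_j$ truncated at $\pm M$. We use four steps.

*Step 1: a vanishing quadratic form.* By Theorem 1, the $(p_i,p_j)$-margin of $\varphi$ is a product $F(p_i)G(p_j)$ of even functions. Integrating $\varphi(p+q)\varphi(p-q)$ over the other coordinates of $p$ and $q$ gives a multiple of
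$$F(p_i+q_i)F(p_i-q_i)\,G(p_j+q_j)G(p_j-q_j).$$
This is even in $p_j$, while $s$ is odd in $p_j$. So
$$\iint\varphi(p+q)\varphi(p-q)\,s(p)s(q)\,dp\,dq=0.\tag{5}$$

*Step 2: inserting jumps.* We claim that
$$\int\varphi(p)^2s(p)h(p)\,dp=0\tag{6}$$
for every product $h(p)=h_y(p)=\prod_{l=1}^n\cos(y_l\cdot p)$ with $n\ge0$ and $y_1,\dots,y_n\in Z$.

For $\epsilon>0$, let $\lambda$ be the finite measure obtained by restricting $\nu$ to $\{|z|>\epsilon\}$. Write $\varphi=\varphi_0e^{-\psi_\lambda}$. Then $\varphi_0$ is integrable and sd-positive, so
$$B(g,g')=\iint\varphi_0(p+q)\varphi_0(p-q)\,g(p)g'(q)\,dp\,dq$$
is a positive semidefinite form on bounded continuous functions. The factor $e^{-\psi_\lambda(p+q)-\psi_\lambda(p-q)}$ is a constant times $\exp\{2\int\cos(z\cdot p)\cos(z\cdot q)\,\lambda(dz)\}$. Expanding this exponential in (5) gives
$$\sum_{n\ge0}\frac{2^n}{n!}\int B(sh_y,sh_y)\,\lambda^{\otimes n}(dy)=0.$$
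Each integrand is nonnegative and continuous in $y$. So $B(sh_y,sh_y)=0$ whenever all $y_l$ lie in the support of $\lambda$.

By the Cauchy–Schwarz inequality, $B(sh_y,g')=0$ for all $g'$. The function
$$q\mapsto\int\varphi_0(p+q)\varphi_0(p-q)\,s(p)h_y(p)\,dp$$
is continuous, since $\varphi_0\in L^2$, and therefore vanishes everywhere. At $q=0$ we obtain $\int\varphi_0^2sh_y=0$. Finally, $e^{-2\psi_\lambda}$ is a uniformly convergent series of integrals of such products, so $\int\varphi^2sh_y=0$. As $\epsilon$ is arbitrary, the claim follows.

*Step 3: passing to a Gaussian weight.* Let $\mathcal F$ be the $\sigma$-field generated by the functions $p\mapsto\cos(z\cdot p)$, $z\in Z$. By the functional monotone class theorem, (6) holds for all bounded $\mathcal F$-measurable $h$. By truncation, it holds for all $\mathcal F$-measurable $h$ with $\varphi^2h$ integrable.

The function $\psi_\nu$ is $\mathcal F$-measurable, as one sees by truncating $\nu$ and approximating by finitely supported measures on $Z$. So is $p^TRp$ for each $R\in\mathcal Q$. Indeed, for every large $n$ we can write $R=\sum_lc_{nl}y_{nl}y_{nl}^T$ with $y_{nl}\in Z$ and $|y_{nl}|<1/n$. Then
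$$p^TRp=\sum_lc_{nl}\{\arccos\cos(y_{nl}\cdot p)\}^2\qquad\text{as soon as }n>|p| .$$

Take $R=\Sigma_\delta-\Gamma\in\mathcal Q$, and apply (6) to $h(p)=\exp\{2\psi_\nu(p)-p^TRp\}\prod_{l=1}^k\cos(z_l\cdot p)$. The weight $\varphi^2$ is thereby replaced by $\exp(-p^T\Sigma_\delta p)$. Letting $M\to\infty$, we find for a centred Gaussian vector $P$ with covariance matrix $K$ that
$$E\Big\{P_iP_j\prod_{l=1}^k\cos(z_l\cdot P)\Big\}=0.\tag{7}$$

*Step 4: evaluation along the chain.* For $k=0$, equation (7) says $\rho_0=0$, a contradiction. For $k\ge1$, we have $K_{ij}=0$, so that for every vector $z$,
$$E\{P_iP_j\cos(z\cdot P)\}=-(Kz)_i(Kz)_j\exp(-z^TKz/2).$$
The left side of (7) is the average of this expression over $z=\sum_{l=1}^k\sigma_lz_l$, with independent uniform signs $\sigma_l$. Since the chain is shortest,
$$(Kz)_i=\sigma_1\rho_0,\qquad (Kz)_j=\sigma_k\rho_k,\qquad \tfrac12z^TKz=\tfrac12\sum_{l=1}^kz_l^TKz_l+\sum_{l=1}^{k-1}\sigma_l\sigma_{l+1}\rho_l .$$
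The signs $\sigma_l\sigma_{l+1}$ are independent and uniform, with product $\sigma_1\sigma_k$. The average is therefore a nonzero multiple of $\rho_0\rho_k\prod_{l=1}^{k-1}\sinh\rho_l$. This is not zero, contrary to (7).

**The last assertions:** A statement for which (E) fails holds only on a proper algebraic subset of $\mathcal L$, and there are finitely many statements. This gives the claim for $X$. The claim for the dual follows from Theorem 1, applied both to $X$ and to the Gaussian vector. Regular Gaussian distributions satisfy $(v)$ to $(vii)$; see Lněnička and Matúš (2007). ∎

For three variables, $\Pi$ has rank one or two. Thus $1\perp3\mid2$ holds exactly when, for some $\theta$, either $X_3-\theta X_2$ is independent of $(X_1,X_2)$, or $X_1-\theta X_2$ is independent of $(X_2,X_3)$. In particular, every full-dimensional symmetric stable Markov triple arises from a linear regression with an independent error, in one of the two directions.

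We turn to faithfulness. Take a regression graph with response set $u$ and context set $v$. Let $X_v$ be centred regular Gaussian, with off-diagonal concentrations that are negative for full lines and zero otherwise. For $i\in u$, let
$$X_i=\sum_{j\in\operatorname{par}(i)}\theta_{ij}X_j+\varepsilon_i+\sum_{e\ni i}\lambda_{ie}\varepsilon_e,\tag{8}$$
where $e$ runs over the dashed lines at $i$. The errors are nondegenerate, symmetric and infinitely divisible, and they are independent of each other and of $X_v$.

A dashed line counts as having an arrowhead at each end. Two nodes are connected given $c$ if a walk joins them on which the inner nodes met by two arrowheads lie in $c$ and all other inner nodes lie outside $c$. This is the walk form of the separation criterion in Sadeghi and Lauritzen (2014).

**Theorem 3.** *Suppose that all coefficients in (8) are positive, and that each $\varepsilon_i$, $i\in u$, is non-Gaussian with bounded density. Then $a\perp b\mid c$ holds if and only if $c$ separates $a$ from $b$ in the regression graph.*

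The example after Theorem 2 shows that this is false for Gaussian errors.

*Proof.* Theorem 2 applies to $X$. Each positive definite member of $\mathcal L$ belongs to a Gaussian system with the same regression coefficients and context distribution, and with residual covariances that vanish off the dashed lines. Such systems satisfy the global Markov property; see Richardson and Spirtes (2002). So separation implies independence.

Conversely, it suffices to treat single nodes. Let $i\perp j\mid c$ and $S=ijc$. Eliminate the responses outside $S$ by substitution. Replace the context variables outside $S$ by their regressions on $X_{S\cap v}$ plus Gaussian residuals. This gives
$$r_k=X_k-\sum_{l\in S}\theta'_{kl}X_l,\qquad k\in S\cap u,$$
where $r$ is independent of $X_{S\cap v}$, and $\varepsilon_k$ enters $r_k$ and no other coordinate of $r$. Choose $\Sigma\in\mathcal L$ that assigns a positive variance to every error, and let $\Omega$ be the resulting covariance matrix of $r$.

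A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, which is positive for each pair joined by a path. So no cancellation occurs in $\theta'$, in $\Omega$, or in the off-diagonal concentrations of $X_{S\cap v}$. Consider a walk between $k,l\in S$ whose inner nodes lie outside $S$ and are not met by two arrowheads. There are three cases:

- With arrowheads at both ends, it gives $\Omega_{kl}>0$.
- With an arrowhead at $k$ only, it gives $\theta'_{kl}>0$.
- With no arrowhead at either end, it consists of full lines and, for $k\ne l$, gives a negative $kl$-concentration of $X_{S\cap v}$.

Now use (4) for $X_S$, in the coordinates $(r,X_{S\cap v})$. The spaces $V_a,V_b$ are orthogonal with respect to the concentration matrix, which is block diagonal with first block $\Omega^{-1}$. Each axis of $r$ contains a point of the support of the Lévy measure, because $\varepsilon_k$ is non-Gaussian. So each axis lies in $V_a$ or in $V_b$. This divides $S\cap u$ into two sides, between which $\Omega^{-1}$, and hence $\Omega$, vanishes.

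The transformed vector $e_i$ lies in $V_a$. Its $r$-part therefore vanishes on the side of $V_b$. Thus all $k$ with $\theta'_{ki}\ne0$ are on the side of $V_a$, as is $i$ itself if it is a response. The corresponding statement holds for $j$ and $V_b$. If $i,j\in v$, orthogonality of the transformed $e_i,e_j$ then shows that their concentration in $X_{S\cap v}$ is zero.

Suppose that $i,j$ are connected given $c$, and cut a shortest connecting walk at its nodes in $c$. A piece of the third kind would be the whole walk, which the zero concentration excludes. Pieces of the first two kinds cannot pass from the side of $i$ to the side of $j$. So no connecting walk exists. ∎

## 5 Discussion

For sd-positive distributions, composition and intersection have sufficient conditions of the same form: a positive density gives the one, and a positive Fourier transform gives the other. For real variables, both conditions hold automatically. Any of the four pairwise Markov properties may then be used, whether or not the graph under study is the one that generated the distribution.

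Theorem 2 sharpens the distinction between structural independences and those due to special parameter values. In a linear system with symmetric infinitely divisible errors, an independence holds only if the Gaussian system has it for all variances of the non-Gaussian errors. Balancing these variances cannot create an independence. When $\mathcal L$ is known, one randomly chosen positive definite member decides every independence statement with probability one, by one matrix inversion for each statement.

We have not given an algorithm that decides $(v)$ to $(vii)$ for an arbitrary distribution. The results instead identify large families for which no check is needed. Symmetry and a bounded density are both used in the proof of Theorem 2. The Poisson example shows that symmetry matters for discrete variables, and we do not know whether Theorem 2 extends to skewed infinitely divisible distributions with a density.
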